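\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Core Stability against Robust Deviations in Hedonic Games without a Common Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Core Stability against Robust Deviations}
\institute{}
\maketitle

\begin{abstract}
Hedonic expertise games have core stable partitions because all agents rank teams in the same way. We study what can be guaranteed when they do not. Consider any hedonic game whose feasible coalitions are closed under taking subsets and have at most $\kappa$ members. We prove that some Pareto optimal partition resists every deviation that stays attractive to each participant, with high probability, when the other participants are sampled at rates of order $1/\log\kappa$. No assumption on preferences is needed.

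We derive three guarantees, all independent of the number of agents. If agents have subjective monotone preferences over expertise in $m$ skills, some partition resists every coalition that would still block without its best $O(\log\kappa\log(\kappa m))$ experts in each skill. If utilities are monotone and subadditive, some partition is core stable up to a factor of $O(\log\kappa)$ and the removal of $O(\log^2\kappa)$ members. In fractional hedonic games with arbitrary weights in $[-1,1]$ and no size bound, some partition lets no coalition of size at least $\tilde O(\varepsilon^{-4})$ improve all its members by more than $\varepsilon$. We also show that $\Omega(\log m)$ spare experts are necessary, and that the factor cannot be constant when pairs of agents may be incompatible. The guarantees concern existence and are not algorithmic.
\end{abstract}

\section{Introduction}

In a hedonic game, agents are divided into coalitions and each agent cares only about her own coalition \cite{DG}. A basic question is whether they can be divided so that no group wants to break away. Caskurlu, Kizilkaya and Ozen \cite{HEG} give a positive answer for a model of team formation called \emph{hedonic expertise games} (HEGs). A team has at most $\kappa$ members, its level in a skill is that of its best member, and every member's utility is the sum of these levels. The answer extends to any monotone submodular utility function shared by all agents.

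Core stability in both classes comes from the \emph{common ranking property} \cite{FS}: everybody agrees on which teams are good. This is a strong assumption. Students forming project teams may care about different skills, and may disagree about who has them. Suppose that Alice, Bob and Carol sit in a circle and that $\kappa=2$. Each values her right neighbor at a large number $M$, her left neighbor at $1$, and working alone at $0$. Whichever pair forms, one of its members would gain a factor of $M$ by leaving with the third student, who has nothing to lose. Thus, without a common ranking, no approximation of the core is guaranteed.

This deviation is fragile, since each participant depends on one particular person. In this paper we show that instability can always be confined to deviations that are fragile in a precise sense. To \emph{thin} a coalition is to keep each member independently with a probability of order $1/\log\kappa$. Our main theorem says that one partition resists all deviations whose appeal survives thinning. It holds for arbitrary preferences, provided that subsets of feasible coalitions are feasible. To obtain a guarantee for a particular class of games, it then suffices to estimate how much a single agent loses when a single coalition is thinned.

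Several relaxations of the core have been studied. Fanelli et al.\ \cite{FMM} bound the size of a blocking coalition or require it to gain a factor; see also \cite{DP}. Fioravanti et al.\ \cite{FFKV} allow a small fraction of all coalitions to block. For bounded coalition sizes, Levinger et al.\ \cite{LHSA} obtain a factor of $2$ for symmetric friendships, by an argument that relies on symmetry. Approximate cores of large games \cite{KW} are obtained by bounding the number of approximate types of agents, which we do not do. Constant factors are known for submodular utilities in two-sided matching \cite{KI} and, up to one candidate, in committee selection \cite{MSWW}. Our notion of approximation up to a few members is modeled on the latter. Teams that tolerate the loss of members appear in \cite{Okimoto}. Igarashi et al.\ \cite{IOSY} require such robustness of the partition, whereas we require it of the deviation.

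Our method is closest to that of Nguyen and Vohra \cite{NV}, who round a fractional stable solution given by Scarf's lemma \cite{Scarf}. Cs\'aji \cite{Csaji} applies this to coalitions of size at most $\kappa$, changing the number of coalitions that an agent may join by up to $\kappa-1$. We need a true partition, so no such change is allowed. Our two applications of the local lemma follow its use in rounding linear programs \cite{LLRS} and in constructing domatic partitions \cite{FHKS}.

\medskip
\noindent\textbf{Contributions and Organization}
In Section~\ref{sec:model}, we define the games and the stability concepts. In Section~\ref{sec:existence}, we prove the main theorem.

In Section~\ref{sec:approx}, we apply it to three classes. The first consists of expertise games in which each agent has her own assessment of the others and her own monotone way of combining skills. The second consists of games with individual monotone subadditive utilities. The third consists of games in which utilities are Lipschitz functions of bounded team averages. It includes fractional hedonic games with weights in $[-1,1]$, whose core may be empty even with symmetric $0/1$ weights \cite{FHG}. We are not aware of earlier guarantees of these kinds for any of the three classes.

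In Section~\ref{sec:limits}, we prove lower bounds. We also show that the two relaxations of \cite{FMM}, even together, do not restore existence in the first class. Section~\ref{sec:conclusion} discusses the remaining gaps. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\small
\begin{tabular}{l|l|l|l}
Preferences & Quantity & Sufficient & Necessary\\ \hline
Subjective expertise & spare experts & $O(\log\kappa\log(\kappa m))$ & $\Omega(\log m)$\\
Monotone subadditive & factor & $O(\log\kappa)$ & $\Omega(\sqrt{\log\log\kappa})$\\
Averaging & coalition size & $O(\varepsilon^{-4}\log^2(2m/\varepsilon))$ & $\Omega(\varepsilon^{-2})$
\end{tabular}
\medskip
\caption{Here $m$ is the number of skills or features. The factor is up to the removal of $O(\log^2\kappa)$ members, and its lower bound uses incompatible pairs of agents. The last lower bound uses $m=O(\varepsilon^{-2})$ features.}
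\label{tab}
\end{table}

\section{Model and Background}
\label{sec:model}

A \emph{game} consists of a finite set $N$ of agents, a family $\F$ of nonempty subsets of $N$ called \emph{coalitions}, and a utility $u_i(C)\in\mathbb{R}$ for each $C\in\F$ and $i\in C$. Throughout, $\F$ contains all singletons, is closed under taking nonempty subsets, and has no member of size greater than an integer $\kappa\ge2$. The game is \emph{size-bounded} if $\F$ consists of all nonempty sets of size at most $\kappa$, as in \cite{HEG}. The general definition also allows pairs of agents who cannot work together.

A \emph{partition} $\pi$ divides $N$ into coalitions, which we call its \emph{teams}. We write $u_i(\pi)$ for the utility of $i$ in her team. We consider the following classes.

\begin{itemize}
\item In a \emph{subjective expertise game} with $m$ skills, agent $i$ assesses agent $j$ by a vector $e_{ij}\in\mathbb{R}_{\ge0}^m$. Let $E_i(C)$ be the coordinatewise maximum of $e_{ij}$ over $j\in C$. Then $u_i(C)=\varphi_i(E_i(C))$, where $\varphi_i:\mathbb{R}_{\ge0}^m\to\mathbb{R}$ is nondecreasing. Skills may be complements. HEGs are the size-bounded case in which $e_{ij}$ does not depend on $i$ and $\varphi_i$ is the sum of the coordinates.

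\item In a \emph{monotone subadditive game}, $0\le u_i(A)\le u_i(A\cup B)\le u_i(A)+u_i(B)$ whenever $i\in A\cap B$ and $A\cup B\in\F$. This includes individual nonnegative monotone submodular utilities, and additive utilities with nonnegative, possibly asymmetric, weights.

\item In an \emph{averaging game} with $m$ features, every nonempty subset of $N$ is a coalition. Agent $i$ assesses agent $j$ by $w_{ij}\in[-1,1]^m$. Let $a_i(C)=\frac1{|C|}\sum_{j\in C}w_{ij}$. Then $u_i(C)=\varphi_i(a_i(C))$, where $|\varphi_i(x)-\varphi_i(y)|\le\|x-y\|_\infty$. Fractional hedonic games have $m=1$, $w_{ii}=0$ and $\varphi_i(x)=x$.
\end{itemize}

\subsection{Stability \& Optimality}

A coalition $C$ \emph{blocks} $\pi$ if $u_i(C)>u_i(\pi)$ for all $i\in C$, and $\pi$ is \emph{core stable} if there is no such coalition. A partition is \emph{Pareto optimal (PO)} if no other partition is at least as good for everyone and better for someone.

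Given $\delta\in(0,\frac12]$, we set
\begin{equation}\label{eq:param}
\Lambda=\lceil128\,\delta^{-2}\ln(\kappa/\delta)\rceil
\qquad\text{and}\qquad
\eta=(3\kappa\Lambda)^{-2}.
\end{equation}
A \emph{$\delta$-thinning} of a coalition $C$ at $i\in C$ is a random set $T\subseteq C$ that contains $i$ and contains each other $j\in C$ independently with probability $1/d_j$, for some numbers $d_j\in[(1-\delta)\Lambda,(1+\delta)\Lambda]$.

\begin{definition}
A coalition $C$ \emph{$\delta$-robustly blocks} $\pi$ if, for every $i\in C$ and every $\delta$-thinning $T$ of $C$ at $i$,
\[\Pr[u_i(T)>u_i(\pi)]\ge1-\eta.\]
\end{definition}

The concepts that we use for the three classes involve no randomness.

\begin{itemize}
\item In a subjective expertise game, the expertise that $C$ offers $i$ with $r$ experts to spare is the vector $E_i^r(C)$ whose coordinate for skill $s$ is
\[\min_{R\subseteq C\setminus\{i\},\ |R|\le r}\ \max_{j\in C\setminus R}e_{ij}(s).\]
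We say that $C$ \emph{blocks $\pi$ with redundancy $r$} if $\varphi_i(E_i^r(C))>u_i(\pi)$ for all $i\in C$.

\item For $\alpha\ge1$, we say that $C$ \emph{$\alpha$-blocks $\pi$ up to $r$ members} if $u_i(C\setminus R)>\alpha\,u_i(\pi)$ for all $i\in C$ and all $R\subseteq C\setminus\{i\}$ with $|R|\le r$. For $r=0$ we simply say that $C$ \emph{$\alpha$-blocks} $\pi$. (The factor in \cite{HEG} is our $1/\alpha$.)

\item We say that $C$ \emph{gains more than $\varepsilon$} over $\pi$ if $u_i(C)>u_i(\pi)+\varepsilon$ for all $i\in C$.
\end{itemize}

\subsection{Tools}

We use the Chernoff and Bernstein inequalities, Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, and four further results.

\begin{description}
\item[Scarf's lemma \cite{Scarf,AF}.] Suppose that each agent linearly orders the coalitions containing her. There is an $x\in\mathbb{R}_{\ge0}^{\F}$ with $\sum_{D\ni i}x_D\le1$ for all $i$ such that every $C\in\F$ has a member $i$ for whom the coalitions $D\ni i$ that she ranks at least as high as $C$ have total weight $1$.

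\item[Beck--Fiala theorem \cite{BF}.] Every $z\in\mathbb{R}^{\F}$ has a rounding $y$, with $y_C\in\{\lfloor z_C\rfloor,\lceil z_C\rceil\}$, such that $|\sum_{C\ni i}(y_C-z_C)|\le\kappa$ for all $i$.

\item[Local lemma \cite{AS}.] Consider finitely many events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $\Delta$ of the events, itself included. If $\mathrm{e}p\Delta\le1$, then with positive probability none occurs.

\item[Talagrand's inequality \cite{Talagrand}.] Let $X$ be a random subset of a finite set with independently chosen elements, and let $\mathcal A$ be a family of subsets with $\Pr[X\in\mathcal A]>0$. Put $f(X)=\min_{Y,Y'\in\mathcal A}|X\setminus(Y\cup Y')|$. Then $\E[2^{f(X)}]\le\Pr[X\in\mathcal A]^{-2}$. This follows from Theorem 3.1.1 of \cite{Talagrand} with $q=2$.
\end{description}

\section{Existence Guarantees}
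\label{sec:existence}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
For every game and every $\delta\in(0,\frac12]$, there is a PO partition that no coalition $\delta$-robustly blocks.
\end{theorem}

We will apply Scarf's lemma to preferences that already account for thinning. We then replace the fractional solution by a list of coalitions in which every agent occurs about $\Lambda$ times. Finally, each agent picks one of her coalitions at random, which thins them all at once. The second step is the following lemma.

\begin{lemma}\label{lem:list}
Let $x\in\mathbb{R}_{\ge0}^{\F}$ satisfy $\sum_{C\ni i}x_C=1$ for all $i$. There is a list of coalitions from the support of $x$, possibly with repetitions, in which every agent $i$ occurs $d_i\in[(1-\delta)\Lambda,(1+\delta)\Lambda]$ times.
\end{lemma}

\begin{proof}
Round $\kappa\Lambda x$ to $y$ by the Beck--Fiala theorem, and take $y_C$ copies of each $C$. Only coalitions in the support of $x$ appear, and each agent lies in between $\kappa(\Lambda-1)$ and $\kappa(\Lambda+1)$ copies.

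Keep each copy independently with probability $1/\kappa$. The number $d_i$ of kept copies containing $i$ has mean $\mu_i\in[\Lambda-1,\Lambda+1]$. Put $w=\kappa/\delta\ge4$. Since $1\le\delta\Lambda/2\le\mu_i\le4\Lambda/3$, the Chernoff bound gives
\[
\Pr[|d_i-\Lambda|>\delta\Lambda]\le\Pr[|d_i-\mu_i|>\delta\Lambda/2]\le2\exp(-\delta^2\Lambda/16)\le2w^{-8}.
\]
Each of these events shares variables with at most
\[\kappa^2(\Lambda+1)\le w^2(128\ln w+1)\le50w^3\]
of them. As $100\mathrm{e}\,w^{-5}<1$, the local lemma gives the required list. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For $i\in C\in\F$, let $v_i(C)$ be the largest value $t$ taken by $u_i$ such that every $\delta$-thinning $T$ of $C$ at $i$ satisfies $\Pr[u_i(T)\ge t]\ge1-\eta$. It exists because $u_i$ takes finitely many values and the smallest one qualifies.

Let each agent $i$ order her coalitions by $v_i$, breaking ties arbitrarily, and let $x$ be given by Scarf's lemma. Its conclusion for the singleton $\{i\}$ shows that $\sum_{D\ni i}x_D=1$. Define
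\[t_i=\min\{v_i(D): i\in D,\ x_D>0\}.\]
Its conclusion for a general coalition shows that
\begin{equation}\label{eq:dom}
\text{every } C\in\F \text{ has a member } i \text{ with } v_i(C)\le t_i.
\end{equation}

We next find a partition that gives every agent $i$ at least $t_i$. Take the list from Lemma~\ref{lem:list}. Each agent $j$ independently picks one of the $d_j$ entries containing her, uniformly at random. Agents who pick the same entry form a team. Since $\F$ is closed under subsets, this is a partition $\pi$.

Condition on $i$ picking a particular entry $D$. Her team is then a $\delta$-thinning of $D$ at $i$, and $v_i(D)\ge t_i$. Hence the event $u_i(\pi)<t_i$ has probability at most $\eta$. This event is determined by the picks of the at most $\frac32\kappa\Lambda$ agents who share an entry with $i$. Likewise, each pick affects at most $\frac32\kappa\Lambda$ such events. Since $\mathrm{e}\eta(\frac32\kappa\Lambda)^2=\mathrm{e}/4<1$, the local lemma gives a partition with $u_i(\pi)\ge t_i$ for all $i$. Pareto improvements preserve these inequalities, so we may take $\pi$ to be PO.

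Suppose that $C$ $\delta$-robustly blocks $\pi$. For each $i\in C$, the smallest value of $u_i$ above $u_i(\pi)$ then qualifies in the definition of $v_i(C)$. Thus $v_i(C)>u_i(\pi)\ge t_i$ for all $i\in C$, contrary to \eqref{eq:dom}. \qed
\end{proof}

A singleton is its own thinning. Hence no agent in this partition would rather work alone.

\section{Approximating Core Stable Partitions}
\label{sec:approx}

\subsection{Subjective Expertise}

Thinning preserves a level of expertise that enough members have. It therefore costs no utility, however the skills are combined.

\begin{theorem}\label{thm:expertise}
Consider a subjective expertise game with $m$ skills.
\begin{enumerate}
\item[(i)] For some $r=O(\log\kappa\log(\kappa m))$, there is a PO partition that no coalition blocks with redundancy $r$.
\item[(ii)] Suppose that every $\varphi_i$ is the sum of the coordinates, and let $\varepsilon\in(0,1)$. For some $r=O(\log\kappa\log(\kappa/\varepsilon))$, independent of $m$, there is a PO partition $\pi$ such that every coalition $C$ has a member $i$ with $u_i(\pi)\ge(1-\varepsilon)\varphi_i(E_i^r(C))$.
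\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be given by Theorem~\ref{thm:main} with $\delta=\frac12$. Then $\Lambda$ and $\ln(1/\eta)$ are $O(\log\kappa)$. Let $T$ be any thinning of a coalition $C$ at $i$, and call skill $s$ \emph{lost} if $E_i(T)(s)<E_i^r(C)(s)$.

By the definition of $E_i^r$, either $i$ herself or at least $r+1$ other members of $C$ reach the level $E_i^r(C)(s)$ in the assessment of $i$. Each is kept with probability at least $1/(2\Lambda)$. So $s$ is lost with probability at most $\exp(-r/(2\Lambda))$.

(i) Take $r=\lceil2\Lambda\ln(m/\eta)\rceil$. With probability at least $1-\eta$ no skill is lost, and then $u_i(T)\ge\varphi_i(E_i^r(C))$. A coalition that blocks with redundancy $r$ would therefore block robustly.

(ii) Take $r=\lceil2\Lambda\ln(1/(\varepsilon\eta))\rceil$ and put $\Phi=\varphi_i(E_i^r(C))$. The sum of $E_i^r(C)(s)$ over the lost skills has expectation at most $\varepsilon\eta\Phi$. By Markov's inequality, $u_i(T)\ge(1-\varepsilon)\Phi$ with probability at least $1-\eta$. A coalition violating the claim would therefore block robustly. \qed
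\end{proof}

\subsection{Diminishing Returns}

The larger class of \cite{HEG} assumes both diminishing returns and a common ranking. We now drop the common ranking and weaken submodularity to subadditivity.

\begin{theorem}\label{thm:subadditive}
For some $\alpha=O(\log\kappa)$ and $r=O(\log^2\kappa)$, every monotone subadditive game has a PO partition that no coalition $\alpha$-blocks up to $r$ members.
\end{theorem}

\begin{proof}
Let $\pi$ be given by Theorem~\ref{thm:main} with $\delta=\frac12$. Put $h=2\Lambda$, $\alpha=2h$ and $r=\lceil2h\log_2(1/\eta)\rceil$.

Let $C$ be a coalition. Since it does not block robustly, there are a member $i$ and a thinning $T$ at $i$ with $\Pr[u_i(T)\le u_i(\pi)]>\eta$. Define
\[\mathcal A=\{Y\subseteq C\setminus\{i\}: u_i(Y\cup\{i\})\le u_i(\pi)\}.\]
Let $X$ contain each member of $C\setminus\{i\}$ independently with probability $1/h$. This is at most the rate of any member in $T$, and $\mathcal A$ is closed under subsets by monotonicity. Hence $\Pr[X\in\mathcal A]>\eta$. Talagrand's and Jensen's inequalities give $\E[f(X)]\le2\log_2(1/\eta)$.

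Color $C\setminus\{i\}$ with $h$ colors, independently and uniformly. Each color class is distributed as $X$, so for some coloring the classes $X_1,\dots,X_h$ satisfy $\sum_k f(X_k)\le r$. Thus $2h$ members of $\mathcal A$ cover $C\setminus\{i\}$ except for a set $R$ of at most $r$ agents. Monotonicity and subadditivity give $u_i(C\setminus R)\le2h\,u_i(\pi)$. \qed
\end{proof}

The example in the introduction shows that $r=0$ is impossible for every $\alpha$. The only obstacle to an ordinary approximation is a very valuable single teammate.

\begin{corollary}
Suppose that a monotone subadditive game satisfies $u_i(\{i,j\})\le\beta\,u_i(\{i\})$ for all coalitions $\{i,j\}$, where $\beta\ge1$. Then it has a PO partition that no coalition $\alpha'$-blocks, for some $\alpha'=O(\beta\log^2\kappa)$.
\end{corollary}

\begin{proof}
With $i$ and $R$ as above, $u_i(C)\le u_i(C\setminus R)+\sum_{j\in R}u_i(\{i,j\})\le(\alpha+r\beta)u_i(\pi)$. \qed
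\end{proof}

For example, if an agent's utility is one plus the number of teammates she likes, then $\beta=2$. Liking need not be mutual.

\subsection{Averages}

Thinning nearly preserves averages. This yields a guarantee that needs neither monotonicity nor a bound on team sizes.

\begin{theorem}\label{thm:average}
There is an absolute constant $K$ with the following property. For every $\varepsilon\in(0,1]$, every averaging game with $m$ features has a PO partition over which no coalition of size at least
\[q=\lceil K\varepsilon^{-4}\ln^2(2m/\varepsilon)\rceil\]
gains more than $\varepsilon$. With $m=1$, this holds for every fractional hedonic game with weights in $[-1,1]$.
\end{theorem}

\begin{proof}
Define $\Lambda$ and $\eta$ by \eqref{eq:param} with $\kappa=q$ and $\delta=\varepsilon/24$, and put $\mu=q/\Lambda$. Writing $L=\ln(2m/\varepsilon)$, we have $\Lambda=O(\varepsilon^{-2}L\ln K)$ and $\ln((2m+1)/\eta)=O(L\ln K)$. So, for a large enough absolute constant $K$,
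\begin{equation}\label{eq:q}
q\ge16/\varepsilon,\qquad
2mq\,\mathrm{e}^{-(q-1)\varepsilon^2/32}<1,\qquad
(2m+1)\,\mathrm{e}^{-\delta^2\mu/17}\le\eta.
\end{equation}
The last inequality implies $\delta\mu\ge2$.

Apply Theorem~\ref{thm:main} to the game restricted to coalitions of size at most $q$, obtaining $\pi$. Suppose that a coalition $C$ with $|C|\ge q$ gains more than $\varepsilon$ over $\pi$.

We first pass to a coalition of size exactly $q$. Let $D$ be a uniformly random $q$-element subset of $C$. Given $i\in D$, Hoeffding's inequality shows that the averages of $w_{ij}$ over $D\setminus\{i\}$ and $C\setminus\{i\}$ differ by more than $\varepsilon/4$ in some coordinate with probability at most $2m\,\mathrm{e}^{-(q-1)\varepsilon^2/32}$. Including $i$ changes each average by at most $2/q$. By \eqref{eq:q}, the expected number of $i\in D$ with $\|a_i(D)-a_i(C)\|_\infty>\varepsilon/2$ is less than one. We may therefore fix a $D$ that gains more than $\varepsilon/2$ over $\pi$.

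Let $T$ be a $\delta$-thinning of $D$ at $i$. Write $1/d_j=(1+\theta_j)/\Lambda$, where $|\theta_j|\le2\delta$. Fix a feature $s$, and put $z_j=w_{ij}(s)-a_i(D)(s)$ and $Z=\sum_{j\in T}z_j$. Since $|z_j|\le2$ and $\sum_{j\in D}z_j=0$,
\[
|\E Z|=\Big|\big(1-\tfrac1\Lambda\big)z_i+\tfrac1\Lambda\sum_{j\in D\setminus\{i\}}\theta_jz_j\Big|\le2+4\delta\mu\le5\delta\mu.
\]
The variance of $Z$ is at most $8\mu$, so Bernstein's inequality gives
\[\Pr[|Z|>6\delta\mu]\le2\,\mathrm{e}^{-\delta^2\mu/17}.\]
Also $\E|T|\ge0.9\mu$, so the Chernoff bound gives $\Pr[|T|<\mu/2]\le\mathrm{e}^{-\mu/17}$.

Coordinate $s$ of $a_i(T)-a_i(D)$ equals $Z/|T|$. By \eqref{eq:q} and a union bound, $\|a_i(T)-a_i(D)\|_\infty\le12\delta=\varepsilon/2$ with probability at least $1-\eta$. In that event $u_i(T)>u_i(\pi)$. Thus $D$ $\delta$-robustly blocks $\pi$, a contradiction.

Finally, Pareto improvements in the unrestricted game preserve the guarantee. \qed
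\end{proof}

\section{Limits of the Existence Guarantees}
\label{sec:limits}

We begin with the redundancy in Theorem~\ref{thm:expertise}(i) and the size threshold in Theorem~\ref{thm:average}. In both constructions, each student of the introductory example becomes a group that cannot usefully be split.

\begin{theorem}\label{thm:groups}
(i) For every integer $r\ge1$, there is a size-bounded subjective expertise game with $\kappa=8r$ and $m\le3\cdot16^r$ in which every partition is blocked with redundancy $r$.

(ii) For every power of two $g$, there is an averaging game with $3g$ features in which, for every partition, some coalition of size $2g$ improves each of its members by at least $1/(16\sqrt g)$.
\end{theorem}

\begin{proof}
Both games have three groups $A_0,A_1,A_2$, indexed modulo $3$.

(i) Each group has $4r$ agents. For every $(r+1)$-element subset of a group there is a skill, in which everyone assesses the members of that subset at $1$ and all others at $0$. \emph{Task $b$} requires level at least $1$ in all the skills of $A_b$. An agent of $A_b$ has utility $2$ if her team can do tasks $b$ and $b+1$. Otherwise she has utility $1$ if it can do tasks $b$ and $b-1$, and $0$ if not.

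A team can do task $b$ exactly when it contains at least $3r$ members of $A_b$. So no two teams can do the same task, and no team can do all three. Hence at most one team can do two tasks. By symmetry, assume that these are tasks $0$ and $1$ if such a team exists. Then the agents of $A_1$ have utility at most $1$, and those of $A_2$ have utility $0$. The coalition $A_1\cup A_2$ has $r+1$ experts in every skill of tasks $1$ and $2$, so it blocks with redundancy $r$.

(ii) Each group has $g$ agents. Let $H$ be a Hadamard matrix of order $g$ whose first row is all ones. The features form three blocks of size $g$. Everyone assesses the $j$th agent of $A_b$ by the vector that has column $j$ of $H$ in block $b$ and zeros elsewhere. The average $z_b$ over $A_b\cup A_{b+1}$ has $\frac12$ in the first coordinate of blocks $b$ and $b+1$, and zeros elsewhere. Put $\rho=1/(8\sqrt g)$ and $\psi_b(x)=\max\{0,\rho-\|x-z_b\|_\infty\}$. The agents of $A_b$ use the function $\max\{\psi_b,\psi_{b-1}/2\}$.

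Suppose that $\psi_b$ is positive at the average of a team $T$, and let $X$ be $T\cap A_b$ or $T\cap A_{b+1}$. Then $|X|\ge(\frac12-\rho)|T|\ge\frac38|T|$. The vector $H\mathbf 1_X$ has squared length $g|X|$ and first entry $|X|$, and its other entries are less than $\rho|T|$ in absolute value. Therefore
\[g|X|-|X|^2\le g\rho^2|T|^2\le|X|^2/9,\]
which gives $|X|\ge0.9g$.

It follows that at most one team makes some $\psi_b$ positive. It does so for only one $b$, since the points $z_b$ are $\frac12$ apart. By symmetry, assume that $\psi_1$ and $\psi_2$ vanish on all teams. Then the agents of $A_1$ have utility at most $\rho/2$, and those of $A_2$ have utility $0$. In $A_1\cup A_2$ they obtain $\rho$ and $\rho/2$, respectively. \qed
\end{proof}

We next show that the factor in Theorem~\ref{thm:subadditive} cannot be a constant, in contrast to the results for submodular utilities in \cite{KI,MSWW}.

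\begin{theorem}\label{thm:factor}
There is an absolute constant $K'$ with the following property. For all integers $\alpha,r\ge1$ and $\kappa\ge r\cdot2^{2^{K'\alpha^2}}$, there is a game in which every partition is $\alpha$-blocked up to $r$ members. Its utilities are additive and nonnegative, and its coalitions are the sets of size at most $\kappa$ that contain no pair from a given list of incompatible pairs.
\end{theorem}

In particular, a factor of $\Omega(\sqrt{\log\log\kappa})$ is necessary even for $r=\lfloor\sqrt\kappa\rfloor$.

\begin{proof}
Put $c=4\alpha^2$, $W=2\alpha$, $B=rW^c$ and $g=2cB$. Note that
\begin{equation}\label{eq:g}
g-r>g/2=4\alpha^2B.
\end{equation}
By Erd\H{o}s \cite{Erdos}, there is a tournament on $t=2^{O(2^c)}$ nodes in which, for every set of at most $2^c$ nodes, some other node beats all of them. A \emph{chain} is a nonempty transitive subtournament with at most $c+1$ nodes. Any $2^c$ nodes include a chain with $c+1$ nodes: pick a node, pass to the larger of its in- and out-neighborhoods, and repeat.

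For a chain $Q$ and $v\in Q$, let $\ell(v,Q)\le c$ be the number of nodes of $Q$ that $v$ beats. For each node $v$, arrange the chains containing $v$ in a cycle, and let $\sigma_v(Q)$ be the successor of $Q$. The game is as follows.

\begin{itemize}
\item There is a \emph{hub} $H_Q$ for each chain $Q$, and a \emph{link} $L_{v,Q}$ for each $v\in Q$. Hubs and links are called \emph{groups} and have $g$ agents each.
\item Members of $H_Q$ value each member of $L_{v,Q}$ at $W^{\ell(v,Q)}$. Members of $L_{v,Q}$ value each member of $H_{\sigma_v(Q)}$ at $1$.
\item Each group has $g+1$ \emph{squads} of $2r$ further agents each. Members of the group value these agents at $2\alpha W^c$, and are valued by them at $1$. All other values are $0$.
\item Members of links of different nodes are incompatible. A squad member is incompatible with everyone outside her squad and its group.
\end{itemize}

Let $C_v=\bigcup_{Q\ni v}(H_Q\cup L_{v,Q})$. It has at most $2gt^c$ members. We choose $K'$ so that $\kappa\ge2gt^c$, which makes $C_v$ a coalition. Suppose that a partition $\pi$ is not $\alpha$-blocked up to $r$ members.

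\smallskip
\emph{Few agents are poor.} Call a group member \emph{poor} if her utility is less than $2B$. A group meets at most $g$ teams, and a team meets at most one squad. So every group has a squad whose members all have utility $0$. If the group had $r+1$ poor members, they could form a coalition with this squad. After the removal of any $r$ others, each squad member would have utility at least $1$, and each poor member at least $2\alpha B$. This coalition would $\alpha$-block up to $r$ members. Hence every group has at most $r$ poor members.

\smallskip
\emph{Few nodes are active.} Call a team \emph{plain} if it contains no squad member. Call a node $v$ \emph{active} if some plain team $T$ contains more than $r$ members of some link $L_{v,Q}$.

One of these members is not poor, so $T$ contains at least $2B>r$ members of $H_{Q'}$, where $Q'=\sigma_v(Q)$. One of those is not poor either. Her utility comes only from $L_{v,Q'}$, since links of other nodes cannot meet $T$. So $T$ contains at least $2B/W^c>r$ members of $L_{v,Q'}$. Continuing around the cycle, we find that $T$ contains at least $2B=g/c$ members of every hub $H_Q$ with $v\in Q$.

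Different active nodes use different teams. Therefore no chain contains $c+1$ active nodes, and fewer than $2^c$ nodes are active. Fix an inactive node $v$ that beats all active nodes.

\smallskip
\emph{The coalition $C_v$ blocks.} A group member whose team is not plain has utility at most $2r\cdot2\alpha W^c=4\alpha B$.

Consider $i\in L_{v,Q}$, and let $Q'=\sigma_v(Q)$. If her team is plain, it contains at most $r$ members of $L_{v,Q'}$ and meets no link of another node. All its members from $H_{Q'}$ are then poor, so there are at most $r$ of them. In every case $u_i(\pi)\le4\alpha B$. In $C_v$, after the removal of any $r$ others, she has utility at least $g-r$. By \eqref{eq:g}, this exceeds $\alpha u_i(\pi)$.

Now consider $i\in H_Q$ with $v\in Q$. We have $u_i(\pi)\le4\alpha B$ unless her team is plain and contains more than $r$ members of some $L_{v',Q}$. In that case $v'$ is active, so $v$ beats $v'$ and $u_i(\pi)\le gW^{\ell(v,Q)-1}$. In $C_v$, after the removal of any $r$ others, she has utility at least $(g-r)W^{\ell(v,Q)}$. By \eqref{eq:g}, this exceeds $\alpha u_i(\pi)$ in both cases.

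Thus $C_v$ $\alpha$-blocks $\pi$ up to $r$ members, a contradiction. \qed
\end{proof}

One might hope to avoid redundancy by making teams much larger than the deviations that they must resist. This fails, even if deviations must also gain a large factor.

\begin{theorem}\label{thm:larger}
For every $\kappa\ge2^{22}$ and $\alpha\ge1$, there is a size-bounded subjective expertise game with nonnegative utilities in which every partition is $\alpha$-blocked by a coalition of size at most $2^{22}$.
\end{theorem}

\begin{proof}
Let $t=2^{21}$, and take a $t$-regular graph of girth greater than $\kappa$ \cite{ES}, on $n$ vertices. For every two adjacent edges, decide by an independent fair coin which one beats the other.

Fix a forest $D$ in the graph. At most $n/4$ vertices have degree at least $8$ in $D$. Hence at least $nt/4-n$ edges outside $D$ are adjacent to at most $14$ edges of $D$. Independently, each of them is beaten by no edge of $D$ with probability at least $2^{-14}$. The probability that all are beaten is at most $\exp(-2^{-14}n(t/4-1))\le\mathrm{e}^{-31n}$. There are at most $(t+1)^n<\mathrm{e}^{15n}$ forests, since a forest can be specified by giving each vertex a parent or none. We can thus fix the coins so that every forest leaves some edge outside it unbeaten.

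The agents are the unordered pairs of adjacent edges. Let $C_f$ be the set of the $2(t-1)$ agents that involve edge $f$. If $f$ beats $f'$, agent $\{f,f'\}$ has utility $\alpha+1$ in a team containing $C_f$. Otherwise she has utility $1$ if her team contains $C_{f'}$, and $0$ if not. Giving each agent a skill of her own makes this a subjective expertise game.

Given a partition, let $D$ be the set of edges $f$ for which $C_f$ lies within a team. Adjacent edges of $D$ use the same team, so a cycle in $D$ would require a team of size greater than $\kappa$. Hence $D$ is a forest. Take $f\notin D$ that no edge of $D$ beats. An agent $\{f,f'\}$ currently has utility $0$ if $f'$ beats $f$, and at most $1$ otherwise. So $C_f$ $\alpha$-blocks the partition. \qed
\end{proof}

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

A common ranking protects a partition against all group deviations. Without it, and with feasible coalitions closed under subsets, a PO partition can still resist all deviations that survive thinning. This gives polylogarithmic guarantees for subjective expertise and for monotone subadditive utilities. In averaging games, it gives an arbitrarily small additive guarantee against large coalitions.

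The results are asymptotic. We have not optimized the constants, and the bounds say little about teams of classroom size. The proof also applies Scarf's lemma to a family that may be exponentially large, so it does not give a polynomial-time algorithm.

Gaps remain in each row of Table~\ref{tab}. The most interesting one concerns Theorem~\ref{thm:subadditive}. Our lower bound uses incompatible pairs, and we do not know whether a constant factor, up to a few members, is possible when the size bound is the only constraint. For fractional hedonic games, it would also be interesting to find one partition that satisfies Theorem~\ref{thm:average} for all $\varepsilon$ at once.

\begin{thebibliography}{99}
\bibitem{AF} R. Aharoni and T. Fleiner. On a lemma of Scarf. \emph{J. Combin. Theory Ser. B}, 87, 2003.
\bibitem{AS} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
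\bibitem{FHG} H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen, and D. Peters. Fractional hedonic games. \emph{ACM Trans. Econ. Comput.}, 7(2), 2019.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.
\bibitem{HEG} B. Caskurlu, F. E. Kizilkaya, and B. Ozen. Hedonic expertise games. arXiv:2011.01778, 2020.
\bibitem{Csaji} G. Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.
\bibitem{DP} T. Demeulemeester and J. Peters. Quantifying core stability relaxations in hedonic games. arXiv:2412.01666, 2024.
\bibitem{DG} J. H. Dr\`eze and J. Greenberg. Hedonic coalitions: Optimality and stability. \emph{Econometrica}, 48, 1980.
\bibitem{Erdos} P. Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette}, 47, 1963.
\bibitem{ES} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 12, 1963.
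\bibitem{FMM} A. Fanelli, G. Monaco, and L. Moscardelli. Relaxed core stability in fractional hedonic games. In \emph{IJCAI}, 2021.
\bibitem{FS} J. Farrell and S. Scotchmer. Partnerships. \emph{Quart. J. Econ.}, 103, 1988.
\bibitem{FHKS} U. Feige, M. M. Halld\'orsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{FFKV} S. Fioravanti, M. Flammini, B. Kodric, and G. Varricchio. $\varepsilon$-fractional core stability in hedonic games. In \emph{NeurIPS}, 2023.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{IOSY} A. Igarashi, K. Ota, Y. Sakurai, and M. Yokoo. Robustness against agent failure in hedonic games. arXiv:1903.05534, 2019.
\bibitem{KI} Y. Kawase and A. Iwasaki. Approximately stable matchings with general constraints. arXiv:1907.04163, 2019.
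\bibitem{KW} A. Kovalenkov and M. Wooders. Approximate cores of games and economies with clubs. \emph{J. Econ. Theory}, 110, 2003.
\bibitem{LLRS} T. Leighton, C.-J. Lu, S. Rao, and A. Srinivasan. New algorithmic aspects of the local lemma with applications to routing and partitioning. \emph{SIAM J. Comput.}, 31, 2001.
\bibitem{LHSA} C. Levinger, N. Hazon, S. Simola, and A. Azaria. Coalition formation with bounded coalition size. In \emph{AAMAS}, 2024. Full version: arXiv:2306.01378.
\bibitem{MSWW} K. Munagala, Y. Shen, K. Wang, and Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. In \emph{SODA}, 2022.
\bibitem{NV} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{Amer. Econ. Rev.}, 108, 2018.
\bibitem{Okimoto} T. Okimoto, N. Schwind, M. Clement, T. Ribeiro, K. Inoue, and P. Marquis. How to form a task-oriented robust team. In \emph{AAMAS}, 2015.
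\bibitem{Scarf} H. E. Scarf. The core of an $N$ person game. \emph{Econometrica}, 35, 1967.
\bibitem{Talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\end{thebibliography}

\end{document}
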